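# A Short Proof of the Parallel Tree Theorem for Spectral Invariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) refine vertex colors using the eigenvalues and eigenprojections of a graph. The main theorem of Gai et al. (2025) states that $d$ iterations count homomorphisms from exactly the *parallel trees* of depth at most $d$. We give a short, self-contained proof of the full theorem, without unfolding trees or pebble games. The counting statement follows by interpolation. Maximality follows by induction on a ternary variant of Fürer graphs with a new gadget at the leaves. This construction also closes a gap in the original argument: ordinary Fürer graphs do not always supply the required counterexamples, even for a tree on six vertices.

## 1 Introduction

The eigenprojections of an adjacency matrix assign a feature to every pair of vertices. Color refinement with these features yields a hierarchy of invariants, which begins with those of Fürer (2010) and models GNNs built on spectral information. Rattan & Seppelt (2023), Arvind et al. (2024) and Zhang et al. (2024b) compared such invariants with Weisfeiler-Lehman tests.

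Gai et al. (2025) described every level of the hierarchy by its *homomorphism expressivity* (Zhang et al., 2024a). Their argument, the only one we know, has two long parts. The first relates colors to homomorphism counts through unfolding trees and a factorization of infinite matrices. The second treats maximality through three pebble games and a normalization of winning strategies.

**Current work.** We prove the same theorem (Theorem 3.3) directly from the recursion for homomorphism counts of rooted parallel trees.

- **Counting by interpolation.** Rooted homomorphism counts are the moments of the multiset that the GNN aggregates, and moments determine a finite multiset. This applies a standard method (Dvořák, 2010; Lovász, 2012).
- **Maximality without games.** An invariant subspace shows which twists in a Fürer-type graph are invisible to walks. One lemma on cut vertices shows that the twist can always be moved to such a position.
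- **Counterexamples for every pattern.** Lemma 3.21 of Gai et al. (2025) asserts that $d$ iterations cannot separate the two Fürer graphs of a pattern outside the class. This can fail when the pattern has leaves (Section 4). Our construction handles leaves, and the graphs it produces are connected.

## 2 Preliminaries

**Notations.** Graphs are finite, simple and undirected. A graph $G$ has vertex set $V_G$, edge set $E_G$ and adjacency matrix $A_G$. Thus $A_G^\ell(u,v)$ counts walks of length $\ell$ from $u$ to $v$. A *leaf* is a vertex of degree one, and its edge is *pendant*. Multisets are written $\{\!\{\cdot\}\!\}$.

### 2.1 Spectral invariant GNNs

Write $A_G=\sum_\lambda \lambda P_\lambda$, where $\lambda$ runs over the distinct eigenvalues and $P_\lambda$ projects orthogonally onto the corresponding eigenspace. Put $\mathcal P_G(u,v)=\{\!\{(\lambda,P_\lambda(u,v))\}\!\}_\lambda$. Starting from a constant coloring $\chi^{(0)}_G$, define

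$$\chi_G^{(k+1)}(u)=\Big(\chi_G^{(k)}(u),\ \{\!\{(\chi_G^{(k)}(v),\mathcal P_G(u,v)) : v\in V_G\}\!\}\Big).$$

The output after $d$ iterations is $\chi^{(d)}(G)=\{\!\{\chi_G^{(d)}(u):u\in V_G\}\!\}$.

### 2.2 Homomorphism expressivity

Let $\hom(F,G)$ be the number of edge-preserving maps $V_F\to V_G$. A class $\mathcal F$ of connected graphs is the *homomorphism expressivity* of an invariant if two conditions hold. First, the invariant and the counts $(\hom(F,\cdot))_{F\in\mathcal F}$ determine each other. Second, the invariant determines $\hom(F,\cdot)$ for no connected $F\notin\mathcal F$.

## 3 Homomorphism Expressivity of Spectral Invariant GNNs

### 3.1 Main results

The following definitions and the statement of the theorem are due to Gai et al. (2025). We make explicit that parallel paths are internally disjoint, as their use of series-parallel graphs requires.

**Definition 3.1 (Parallel edge).** A *parallel edge* is a union of one or more internally vertex-disjoint paths between two distinct vertices, called its endpoints.

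**Definition 3.2 (Parallel tree).** A *parallel tree* arises from a tree, its *skeleton*, by substituting for each edge a parallel edge with the same endpoints and new internal vertices. Let $\mathcal F_d$ be the class of parallel trees that have a skeleton of depth at most $d$ for some choice of root.

**Theorem 3.3.** *For every $d\ge0$, the homomorphism expressivity of spectral invariant GNNs with $d$ iterations is $\mathcal F_d$. That is:*

*(a) Two graphs satisfy $\chi^{(d)}(G)=\chi^{(d)}(H)$ if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F_d$.*

*(b) For every connected $F\notin\mathcal F_d$, there are connected graphs $G,H$ with $\chi^{(d)}(G)=\chi^{(d)}(H)$ and $\hom(F,G)\neq\hom(F,H)$.*

We outline the proof in Section 3.3 and give it in full in Appendix B.

### 3.2 Implications

For $d\ge1$, our pair $G,H$ depends only on $F$. If $F$ is not a parallel tree, this one pair is indistinguishable at every depth. The theorem therefore also holds for unboundedly many iterations, with the class of all parallel trees.

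The construction also gives an explicit form of the linear lower bound on iterations in Gai et al. (2025).

**Corollary 3.4.** *For every $d\ge1$, there are two connected graphs on $24d+6$ vertices that are separated by $d+1$ iterations but not by $d$.*

*Proof.* Let $F$ be a path on $2d$ vertices, with $2d+2$ leaves attached so that every path vertex has degree three. A tree is a subdivision of each of its skeletons, so the only skeleton of $F$ is $F$ itself, whose radius is $d+1$. Hence $F\in\mathcal F_{d+1}\setminus\mathcal F_d$. The pair used for Theorem 3.3(b) has nine vertices for each path vertex and three for each leaf (Definition B.2). By part (a), it is separated after $d+1$ iterations. ∎

### 3.3 Proof sketch

For cospectral graphs, $\mathcal P(u,v)$ carries the same information as the walk counts from $u$ to $v$. A product of walk counts is the homomorphism count of a parallel edge with prescribed endpoints. The moments of the multiset aggregated at $u$ are therefore given by counts of parallel trees, which yields (a).

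For (b), we encode a linear system over $\mathbb Z_3$ on $F$ as a graph $G$. Changing the condition on one edge, the *twist*, gives a graph $H$ with fewer homomorphisms from $F$. The twist can be moved along $F$ by isomorphisms.

A walk forgets its label when it passes to a different edge at a vertex of degree at least three. It therefore cannot detect a twist beyond that vertex, provided that returning from a leaf reveals nothing. We arrange this by joining the labels on a pendant edge according to

$$N=\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad N\mathbf 1=(2,1,1)^{\top},\qquad N^2\mathbf 1=(2,2,2)^{\top}.$$

A leaf of the pattern contributes $N\mathbf 1$, which singles out one label. A walk that visits a leaf and returns contributes $N^2\mathbf 1$, which does not.

Finally, we keep the twist in a branch of $F$ that is too deep for the remaining iterations. Lemma B.6 shows that this can be done while hiding it from walks.

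## 4 Example

Let $S$ be the tree with adjacent vertices $p,q$, each carrying two leaves. Then $S\notin\mathcal F_1$. The computations below are not used in the proof.

**Ordinary Fürer graphs.** These have one vertex, of degree two, over each leaf. Over each of $p,q$ they have two pairs of vertices, with degrees $(4,2)$ and $(3,3)$. The edge $pq$ lifts to two copies of $K_{2,2}$, which are the only 4-cycles. The untwisted graph joins like pairs, and the graph twisted at $pq$ joins unlike pairs. For any edge $uv$,

$$A^3(u,v)=\deg u+\deg v-1+\#\{\text{4-cycles through }uv\}.$$

The maximum over edges is $8$ in the untwisted graph and $7$ in the twisted graph. One iteration determines the multiset of pairs $(A(u,v),A^3(u,v))$, so it separates the two graphs. Thus Lemma 3.21 of Gai et al. (2025) fails for $F=S$ and $d=1$.

**Ternary Fürer graphs.** Let $G=G_0$ and $H=G_{pq}$ as in Definition B.2. Over each of $p,q$, the vertices with label $0$ on $pq$ have degrees $7,5,5$. Those with a given nonzero label have degrees $6,6,5$. The sums of squares are $99$ and $97$. Since $\hom(S,G)=\sum_{u,v}A_G(u,v)(\deg u)^2(\deg v)^2$, we get

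$$\hom(S,G)-\hom(S,H)=2\big(99^2+2\cdot97^2\big)-2\big(2\cdot99\cdot97+97^2\big)=8.$$

Appendix B shows that one iteration does not separate this pair.

## 5 Conclusion

Both parts of the parallel tree theorem follow from one recursion for rooted homomorphism counts. Interpolation connects the recursion to colors, and an induction on ternary Fürer graphs gives maximality. The theorem of Gai et al. (2025) thus holds at every depth, including for patterns with leaves.

# Appendix

## A Additional Related Work

**Walks and homomorphism counts.** The equivalence of spectral and walk-based refinement appears in Arvind et al. (2024, Theorem 4) and Gai et al. (2025). Multiplying rooted counts by gluing and then interpolating is the method of Dvořák (2010), Lovász (2012) and Grohe et al. (2022). Step 1 combines these two known ideas.

**Fürer graphs.** The binary construction is due to Cai et al. (1992) and Fürer (2001). Lichter et al. (2023) count homomorphisms into its analogue over finite abelian groups. Lemma B.3 is the usual twist-moving argument. Lemma B.4 follows Roberson (2022) in sorting homomorphisms by their projection and comparing linear systems; see also Zhang et al. (2024a). Letting the twist evade a pursuer is also an established idea (Dawar & Richerby, 2007; Neuen, 2024), and it underlies the games of Gai et al. (2025). To our knowledge, the leaf gadget and Lemmas B.5 and B.6 are new. They replace the walk analysis and the games of that paper.

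**Oddomorphisms.** Roberson (2022) derives maximality from closure under weak oddomorphisms. Neuen & Seppelt (2026) use this to give game-free proofs for many subgraph-closed classes. That criterion cannot prove Theorem 3.3. By Section 4 and part (a), some member of $\mathcal F_1$ has different counts into the two ordinary Fürer graphs of $S$. By Roberson's Theorem 3.13, this is equivalent to its having a weak oddomorphism to $S$, although $S\notin\mathcal F_1$.

## B Proof of Theorem 3.3

### B.1 Preparation: rooted parallel trees

Let $\mathcal T_k$ consist of the parallel trees rooted at a skeleton vertex from which the skeleton has depth at most $k$. Forgetting roots gives $\mathcal F_k$. The class $\mathcal T_0$ contains only the one-vertex graph. Each $\mathcal T_k$ lies in $\mathcal T_{k+1}$ and is closed under gluing at the root.

Every member of $\mathcal T_{k+1}$ is glued from zero or more *limbs*. A limb $L$ is a parallel edge rooted at one endpoint, with some $K\in\mathcal T_k$ attached by its root at the other. Its path lengths $\ell_1,\dots,\ell_m$, where $m\geq1$, may be any positive integers of which at most one equals $1$.

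Let $h_K^G(u)$ count the homomorphisms $K\to G$ that send the root to $u$. Then $\hom(K,G)=\sum_u h^G_K(u)$, gluing multiplies rooted counts, and a limb satisfies

$$h_L^G(u)=\sum_{v\in V_G}h_K^G(v)\prod_{i=1}^m A_G^{\ell_i}(u,v).\tag{1}$$

### B.2 Step 1: Equivalence of colors and homomorphism counts

**Lemma B.1.** *Let $X,Y$ be disjoint finite sets. Let $\mathcal M$ be a family of real functions on $X\cup Y$ that contains $1$ and is closed under products. If $\sum_X g=\sum_Y g$ for all $g\in\mathcal M$, then some bijection $X\to Y$ preserves every $g\in\mathcal M$.*

*Proof.* Call two points equivalent if no member of $\mathcal M$ separates them. Fix a point $a$. For each inequivalent $b$, choose $g_b\in\mathcal M$ with $g_b(a)\ne g_b(b)$. The function $\prod_b\frac{g_b-g_b(b)}{g_b(a)-g_b(b)}$ is the indicator of the class of $a$, and it lies in the span of $\mathcal M$. So each class has equally many points in $X$ and $Y$. ∎

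**Proof of Theorem 3.3(a).** For $u\in V_G$ and $u'\in V_H$, write $u\sim_k u'$ if $h_K^G(u)=h_K^H(u')$ for all $K\in\mathcal T_k$.

The feature $\mathcal P(u,v)$ determines every $A^\ell(u,v)=\sum_\lambda\lambda^\ell P_\lambda(u,v)$. By (1) and induction, $\chi_G^{(k)}(u)=\chi_H^{(k)}(u')$ implies $u\sim_k u'$. Summing over vertices proves the "only if" direction.

Conversely, suppose the counts from $\mathcal F_d$ agree. Lemma B.1, applied to the functions $h_K$ with $K\in\mathcal T_d$, gives a bijection $u\mapsto u'$ with $u\sim_d u'$. This settles $d=0$, so let $d\ge1$. Rooted edges and cycles belong to $\mathcal T_1$, and hence

$$u\sim_1u'\ \Longrightarrow\ A_G^\ell(u,u)=A_H^\ell(u',u')\quad\text{for all }\ell\ge0.\tag{2}$$

Thus $\operatorname{tr}A_G^\ell=\operatorname{tr}A_H^\ell$ for all $\ell$, and the graphs are cospectral. In both graphs, $P_\lambda=\prod_{\mu\ne\lambda}\frac{A-\mu I}{\lambda-\mu}$ is then the same polynomial in the adjacency matrix. So two vertex pairs with equal walk counts of all lengths have equal $\mathcal P$.

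It remains to show, by induction on $k\le d$, that $u\sim_k u'$ implies $\chi_G^{(k)}(u)=\chi_H^{(k)}(u')$. The case $k=0$ is trivial. Let $u\sim_{k+1}u'$ with $k<d$. Consider the functions

$$g(v)=h_K^G(v)\prod_{i=1}^mA_G^{\ell_i}(u,v)\qquad(K\in\mathcal T_k,\ m\ge0,\ \ell_i\ge0)$$

on $V_G$, extended to $V_H$ by the same formula with $H$ and $u'$. This family contains $1$ and is closed under products. Each $g$ has the same sum over both graphs:

- If $m=0$, the sums are $\hom(K,G)$ and $\hom(K,H)$.
- If some $\ell_i=0$, only $v=u$ and $v=u'$ contribute. These terms agree by (2) and $u\sim_k u'$.
- Otherwise, discard repeated factors with $\ell_i=1$, which take only the values $0$ and $1$. By (1), the sums are the counts of a limb in $\mathcal T_{k+1}$ at $u$ and $u'$.

Lemma B.1 gives a bijection $v\mapsto v'$ with $v\sim_kv'$ and $A_G^\ell(u,v)=A_H^\ell(u',v')$ for all $\ell$. It preserves $\mathcal P$, and by induction it preserves $\chi^{(k)}$. Induction also gives $\chi^{(k)}_G(u)=\chi^{(k)}_H(u')$. Hence $\chi^{(k+1)}_G(u)=\chi^{(k+1)}_H(u')$. ∎

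### B.3 Step 2: Introducing ternary Fürer graphs

Fix a connected graph $F$ with a vertex of degree at least three. In particular, no edge joins two leaves.

**Definition B.2 (Ternary Fürer graphs).** For $x\in V_F$, the *fiber* $\Omega_x$ consists of the vectors $u=(u_e)_{e\ni x}$ of *labels* in $\mathbb Z_3$, subject to $\sum_e u_e=0$ unless $x$ is a leaf.

For $t\in\mathbb Z_3^{E_F}$, the vertex set of $G_t$ is the disjoint union of the fibers. For each edge $e=xy$ with $x$ not a leaf, join $u\in\Omega_x$ to $v\in\Omega_y$ when their labels on $e$ are *compatible*, meaning:

- $u_e+v_e=t_e$, if $y$ is not a leaf;
- exactly one of $u_e=t_e$ and $v_e=0$ holds, if $y$ is a leaf.

Write $G_0$ when $t=0$, and $G_e$ when $t$ is the indicator vector of the edge $e$.

Each label is uniformly distributed on its fiber. If $\deg z\ge3$, the labels on any two different edges at $z$ are independent on $\Omega_z$.

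Every $G_t$ is connected. Indeed, each label is compatible with some label across its edge, so every vertex has a path to a fixed fiber $\Omega_z$ with $\deg z\ge3$. Two vertices of $\Omega_z$ that agree on some edge have a common neighbor. By independence, any two vertices of $\Omega_z$ each agree on some edge with a common third.

**Lemma B.3.** *If distinct edges $e,f$ share a vertex $z$, there is an isomorphism $G_e\to G_f$ that fixes all vertices outside $\Omega_z$. Consequently, any two of the graphs $G_e$, $e\in E_F$, are isomorphic by a map that preserves each fiber.*

*Proof.* On $\Omega_z$, subtract $1$ from $u_e$ and add $1$ to $u_f$. This preserves the label sum and matches the changes in $t_e$ and $t_f$. The second claim follows because $F$ is connected. ∎

**Lemma B.4.** *For every edge $e$, we have $\hom(F,G_0)>\hom(F,G_e)$.*

*Proof.* Every homomorphism $\psi:F\to G_t$ *lifts* a unique homomorphism $\phi:F\to F$, in the sense that $\psi(x)\in\Omega_{\phi(x)}$ for all $x$.

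If the image of $\phi$ misses an edge $f$, then $\phi$ has the same lifts in $G_0$ and $G_f$. By Lemma B.3, it has equally many in $G_e$. Every other $\phi$ is an automorphism and has as many lifts as the identity. So it suffices to compare lifts of the identity.

Such a lift first chooses $u^x\in\Omega_x$ for each non-leaf $x$, subject to $u^x_f+u^y_f=t_f$ on every non-pendant edge $f=xy$. A leaf attached to $x$ by an edge $f$ then has $1+[u^x_f=t_f]$ possible images. Expanding the product over the leaves, the number of lifts is $\sum_R n_R(t)$. Here $R$ ranges over sets of pendant edges, and $n_R(t)$ counts the choices that also satisfy $u^x_f=t_f$ for all $f\in R$.

Each $n_R(t)$ counts the solutions of a linear system whose homogeneous version has $n_R(0)$ solutions. So $n_R(t)\le n_R(0)$. When $R$ is the set of all pendant edges, adding the edge equations gives $0=\sum_f t_f$. That term is therefore zero for $G_e$, while it is positive for $G_0$. ∎

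### B.4 Step 3: Hiding the twist from walks

Link two edges of $F$ if they share a vertex of degree two. The classes of the resulting equivalence relation are called *threads*. We regard them as subgraphs; each is a path or a cycle.

**Lemma B.5.** *If the thread of $f$ does not contain $x$, then $A_{G_0}^\ell(u,v)=A_{G_f}^\ell(u,v)$ for all $u\in\Omega_x$, all $v$ and all $\ell\ge0$.*

*Proof.* Let $T$ be the thread of $f$. Define $w_z\in\mathbb R^{\mathbb Z_3}$ to be $(2,1,1)$ if $z$ is a leaf, and $(1,1,1)$ otherwise. For a real function $g$ on the vertices of $G_t$ and an edge $e\ni z$, define the marginal

$$g_{z,e}(c)=\sum_{v\in\Omega_z:\ v_e=c}g(v).$$

Let $U$ be the space of functions $g$ such that $g_{z,e}$ is a multiple of $w_z$ for every edge $e$ of $T$ and both its ends $z$. The indicator of $u$ lies in $U$, since all these marginals vanish. It suffices to show that $A_{G_0}$ and $A_{G_f}$ agree on $U$ and map $U$ into itself.

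Let $g\in U$. For $v\in\Omega_z$,

$$(A_{G_t}g)(v)=\sum_{e=zz'}m_{z,e}(v_e),\tag{3}$$

where $m_{z,e}(c)$ is the sum of $g_{z',e}(c')$ over the labels $c'$ at $z'$ compatible with $c$. Whatever $t_e$ is, this summation sends $w_{z'}$ to

- $(1,1,1)$, if neither end is a leaf;
- $(2,1,1)$, if $z$ is a leaf;
- $(2,2,2)$, if $z'$ is a leaf.

So for $e$ in $T$, the vector $m_{z,e}$ is a multiple of $w_z$ that does not depend on $t$. In particular, $A_{G_0}g=A_{G_f}g$.

Now fix an edge $e$ of $T$ and an end $z$. We check that each summand of (3) has $(z,e)$-marginal proportional to $w_z$. If $z$ is a leaf, the only summand is a multiple of $w_z$. Otherwise, the summands from edges of $T$ are constant. A summand from an edge $e'$ outside $T$ occurs only if $\deg z\ge3$. Its marginal is then constant, because $v_e$ and $v_{e'}$ are independent and uniform. Hence $A_{G_t}g\in U$. ∎

### B.5 Step 4: Proving maximality

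A *branch* $B$ at $x$ is the subgraph of $F$ induced by $x$ and one component $B^\circ$ of $F-x$, rooted at $x$. Gluing all branches at $x$ gives $F$. So if $F\notin\mathcal F_k$, every vertex has a branch outside $\mathcal T_k$.

**Lemma B.6.** *Suppose $F\notin\mathcal F_k$. Let $B\notin\mathcal T_{k+1}$ be a branch, and let $y\in B^\circ$. Then some branch $C\notin\mathcal T_k$ at $y$ has an edge whose thread lies in $B^\circ$.*

*Proof.* Let $x$ be the root of $B$, and let $C_0$ be the branch at $y$ that contains $x$. All other branches at $y$ lie in $B^\circ$.

*Case 1: $C_0\in\mathcal T_k$.* Then $k\ge1$, and another branch $C$ at $y$ is outside $\mathcal T_k$. It suffices to find a thread inside $C$. A thread can have edges both inside and outside $C$ only if $\deg y=2$ and it is the thread through $y$. That thread cannot cover $C$, since $C$ would then be a path rooted at an end and would belong to $\mathcal T_1$. So some thread lies inside $C$.

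*Case 2: $C_0\notin\mathcal T_k$.* Obtain $D$ from $B$ by deleting $C^\circ$ for every branch $C\in\mathcal T_k$ at $y$. Then $D-x$ is connected, and each edge of $D$ lies in a branch at $y$ outside $\mathcal T_k$. We are done if the thread of one of these edges avoids $x$. Suppose instead that all these threads contain $x$.

Call a vertex of $D-x$ *plain* if it has degree two in both $D$ and $F$. From $x$, follow each edge of $D$ and continue through plain vertices until a non-plain vertex is reached. These walks cover $D$. Indeed, each edge of $D$ is the last edge of a path from $x$ along its thread, and this path stays in $D$ because leaving and returning would repeat $x$ or $y$.

If one of the walks returns to $x$, its plain vertices form a component of $F-x$. Then $B$ is a cycle and belongs to $\mathcal T_1$, a contradiction.

Otherwise the walks are paths that can meet only at $x$ and at their last vertices. Since $D-x$ is connected, they all end at one vertex $z$. So $D$ is a parallel edge from $x$ to $z$. If nothing was deleted, then $B=D\in\mathcal T_1$. If something was deleted, then $y$ is not plain, so $y=z$ and $B$ is a limb in $\mathcal T_{k+1}$. Both contradict $B\notin\mathcal T_{k+1}$. ∎

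**Lemma B.7.** *Suppose $F\notin\mathcal F_k$. Let $e$ be an edge of a branch $B\notin\mathcal T_k$, and let $u\in\Omega_x$ with $x\notin B^\circ$. Then $h_L^{G_0}(u)=h_L^{G_e}(u)$ for all $L\in\mathcal T_k$.*

*Proof.* For $k=0$, both counts are $1$. Assume the lemma for $k$, and consider its hypotheses for $k+1$. Since gluing multiplies counts, we may take $L$ to be a limb as in (1), with $K\in\mathcal T_k$. For $y\in V_F$, put

$$s_y(G_t)=\sum_{v\in\Omega_y}h_K^{G_t}(v)\prod_iA_{G_t}^{\ell_i}(u,v).$$

It suffices to show $s_y(G_0)=s_y(G_e)$ for each $y$.

Choose a branch $C\notin\mathcal T_k$ with $y\notin C^\circ$, and an edge $f$ of $C$ whose thread lies in $B^\circ$. If $y\in B^\circ$, Lemma B.6 supplies both. If $y\notin B^\circ$, take $C=B$ and obtain $f$ by applying Lemma B.6 at any vertex of $B^\circ$.

The sums $s_y(G_0)$ and $s_y(G_f)$ agree term by term. The walk counts agree by Lemma B.5, and the rooted counts agree by induction applied to $C$ and $f$.

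Since $B^\circ$ is connected, $f$ and $e$ are joined by a sequence of edges in which consecutive edges meet in $B^\circ$. Lemma B.3 then gives an isomorphism $G_f\to G_e$ that fixes $u$ and preserves $\Omega_y$. Hence $s_y(G_f)=s_y(G_e)$. ∎

**Proof of Theorem 3.3(b).** If $d=0$, then $F$ has an edge. Take the complete graph on $|V_F|+1$ vertices, and the same graph with one edge removed. Both are connected and have the same $\chi^{(0)}$, and the first receives more homomorphisms from $F$.

Let $d\ge1$. Paths and cycles belong to $\mathcal F_1$, so $F$ has a vertex of degree at least three. Take $G=G_0$ and $H=G_f$ for any edge $f$. These graphs are connected, and $\hom(F,G)>\hom(F,H)$ by Lemma B.4.

Let $K\in\mathcal T_d$ and $x\in V_F$. Choose a branch at $x$ outside $\mathcal T_d$, and an edge $e$ in it. Lemmas B.7 and B.3 give

$$\sum_{u\in\Omega_x}h_K^{G}(u)=\sum_{u\in\Omega_x}h_K^{G_e}(u)=\sum_{u\in\Omega_x}h_K^{H}(u).$$

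Summing over $x$ yields $\hom(K,G)=\hom(K,H)$. By part (a), $\chi^{(d)}(G)=\chi^{(d)}(H)$. ∎
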